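\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\diag}{diag}

\title{A Short Convergence Proof for the Scaled Fixed Point\\
Iteration for the Matrix Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Oviedo, Lara and Dalmau that,
for a symmetric positive definite matrix $A$ and any $\mu>0$, the iteration
$X_{k+1}=(A+\mu X_k)(X_k+\mu I)^{-1}$ converges linearly to $A^{1/2}$ in the
Thompson metric. The proof covers every starting point for which the iterates
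lie in the domain of that metric, namely every symmetric positive definite
$X_0$ that commutes with $A$. It needs only a diagonalization and one scalar
derivative, and it gives the best possible constant. An example shows that
convergence can fail for other positive definite starting points.
\end{abstract}

\section{Introduction}\label{sec:1}

In this paper, we revisit the convergence of a fixed point method for the
matrix square root. Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive
definite (SPD). The equation
\begin{equation}\label{problem}
X^2=A
\end{equation}
has exactly one SPD solution, which we denote by $X^*=A^{1/2}$. Methods for
computing it are surveyed in \cite[Chapter 6]{HighamBook}.

The best known iteration for \eqref{problem} is the simplified Newton method
\[
X_{k+1}=\tfrac12\bigl(X_k+X_k^{-1}A\bigr).
\]
Higham \cite{Higham86} studies its convergence by diagonalizing the iterates
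simultaneously with $A$. He also shows that it can amplify perturbations which
do not commute with $A$.

Ando \cite{Ando}, and later Sra \cite{Sra}, considered the iteration
\[
X_{k+1}=\bigl[(X_k+A)^{-1}+(X_k+I)^{-1}\bigr]^{-1}.
\]
Sra proves linear convergence by showing that this map contracts a matrix
interval in the Thompson metric. That metric is well suited to the task, because
the map preserves symmetry and definiteness whether or not $X_k$ commutes
with $A$.

In \cite{OLD}, Oviedo, Lara and Dalmau proposed the cheaper iteration
\begin{equation}\label{iter}
X_{k+1}=(A+\mu X_k)(X_k+\mu I)^{-1},\qquad \mu>0.
\end{equation}
Their main result \cite[Theorem 3.1]{OLD} asserts that, for some
$\gamma\in(0,1)$,
\begin{equation}\label{claim}
\delta_T(X_k,X^*)\le\gamma^k\,\delta_T(X_0,X^*)
\qquad\text{and}\qquad \lim_{k\to\infty}X_k=X^*,
\end{equation}
where $\delta_T$ is the Thompson metric on SPD matrices. Their argument, the
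only one for \eqref{claim} that we know of, follows Sra's. It imports three
properties of $\delta_T$ from \cite{SraHosseini}, derives a fourth, introduces an
invariant matrix interval, estimates two summands of the map separately, and
concludes with Banach's theorem.

Iteration \eqref{iter} had appeared earlier in the work of Lin and Chiang
\cite[Eq.~(15)]{LinChiang}, with the particular starting point $\mu I$ and for
matrices $A$ with spectrum in the right half--plane. They express the iterates
through powers of the Cayley transform $(\mu I-X^*)(\mu I+X^*)^{-1}$ and deduce a
linear estimate in norm for all sufficiently large $k$
\cite[Lemma 4.1 and Theorem 4.3]{LinChiang}. These results do not address other
starting points or the Thompson metric.

Our observation is that \eqref{claim} is really a scalar statement. For
$\delta_T(X_1,X^*)$ to be defined, $X_1$ must be symmetric, and this already
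forces the SPD matrix $X_0$ to commute with $A$. All the iterates are then
diagonal in one basis, and \eqref{claim} follows from the mean value theorem. Of
the Thompson metric we use only the definition, and we need no invariant
interval, fixed point theorem or formula for the iterates. Both tools are
classical. The diagonalization is as in \cite{Higham86}. The scalar estimate,
which we prove in one line, is a $2\times2$ case of Birkhoff's contraction
theorem \cite{Birkhoff}; see \cite{EvesonNussbaum} for an elementary treatment of
that theorem.

The condition $AX_0=X_0A$ is not stated in \cite{OLD}. It holds for the starting
point $\frac12(A+I)$ used in the experiments there, and it excludes no case in
which the distances in \eqref{claim} are defined. Nor can it be dropped by
extending $\delta_T$ to nonsymmetric matrices, since without it the iterates can
be unbounded.

Section \ref{sec:2} identifies the starting points that keep the iteration
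symmetric, and Section \ref{sec:3} proves the theorem. Section \ref{sec:4}, which
the proof does not use, examines the limits of the statement. Section
\ref{sec:5} concludes.

\section{The fixed point method}\label{sec:2}

Throughout, $A$ is SPD, $\mu>0$, and $\{X_k\}$ is the sequence \eqref{iter}, run
in exact arithmetic with no stopping test. Since
$A+\mu X_k=\mu(X_k+\mu I)+(A-\mu^2I)$, the method can be written as
\begin{equation}\label{iter2}
X_{k+1}=\mu I+(A-\mu^2I)(X_k+\mu I)^{-1}.
\end{equation}

\begin{proposition}\label{prop:sym}
Let $X_0$ be SPD. Then $X_1$ is symmetric if and only if $AX_0=X_0A$.
\end{proposition}

\begin{proof}
A product of two symmetric matrices is symmetric exactly when they commute. By
\eqref{iter2}, $X_1$ is therefore symmetric exactly when $A-\mu^2I$ commutes with
$(X_0+\mu I)^{-1}$, that is, when $A$ commutes with $X_0$.
\end{proof}

\section{Convergence analysis}\label{sec:3}

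The Thompson distance between two SPD matrices is
\begin{equation}\label{thompson}
\delta_T(X,Y)=\bigl\|\log\bigl(X^{-1/2}YX^{-1/2}\bigr)\bigr\|_2 .
\end{equation}
Let $s_1,\dots,s_n>0$ be the eigenvalues of $X^*$, and put
\begin{equation}\label{gamma}
\gamma=\max_{1\le i\le n}\frac{|\mu-s_i|}{\mu+s_i}<1 .
\end{equation}
The following lemma is the only estimate we need.

\begin{lemma}\label{lem:scalar}
For $s>0$, the function $f_s(u)=\log\dfrac{s+\mu e^u}{\mu+se^u}$ satisfies
$|f_s(u)|\le\dfrac{|\mu-s|}{\mu+s}\,|u|$ on $\mathbb{R}$.
\end{lemma}

\begin{proof}
Apply the mean value theorem, using $f_s(0)=0$ and
\[
|f_s'(u)|=\left|\frac{\mu e^u}{s+\mu e^u}-\frac{se^u}{\mu+se^u}\right|
=\frac{|\mu^2-s^2|}{\mu^2+s^2+2\mu s\cosh u}
\le\frac{|\mu-s|}{\mu+s}. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $A$ be SPD and $\mu>0$. Assume that $X_0$ is SPD and $X_1$ is symmetric, as
is necessary for the distances below to be defined. Then every $X_k$ is SPD and,
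with $\gamma$ given by \eqref{gamma},
\[
\delta_T(X_k,X^*)\le\gamma^k\,\delta_T(X_0,X^*)\qquad\text{for all }k\ge0 .
\]
Moreover, $X_k\to X^*$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:sym}, $A$ and $X_0$ commute, so they have a common
orthonormal eigenbasis. Both \eqref{iter} and \eqref{thompson} are invariant under
an orthogonal change of basis, so we may take $A=\diag(s_i^2)$ and $X_0$
diagonal. By \eqref{iter}, every $X_k$ is then diagonal with positive diagonal
entries, say $X_k=\diag(s_ie^{u_{k,i}})$. In these coordinates, \eqref{iter} and
\eqref{thompson} read
\[
u_{k+1,i}=f_{s_i}(u_{k,i}),\qquad \delta_T(X_k,X^*)=\max_i|u_{k,i}| .
\]
Lemma \ref{lem:scalar} gives $|u_{k,i}|\le\gamma^k|u_{0,i}|$ for each $i$, and both
conclusions follow.
\end{proof}

This proves \eqref{claim}. (The constant \eqref{gamma} is zero only when
$A=\mu^2I$. In that case $X_1=X^*$ and any number in $(0,1)$ serves.)

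\begin{remark}\label{rem:sharp}
For given $A$ and $\mu$, no smaller constant works for all the starting points of
Theorem \ref{thm:main}. Indeed, let $i$ attain the maximum in \eqref{gamma}, and
take $u_{0,i}=u\ne0$ and $u_{0,j}=0$ for $j\ne i$. Then
$\delta_T(X_1,X^*)/\delta_T(X_0,X^*)=|f_{s_i}(u)/u|$, which tends to
$|f_{s_i}'(0)|=\gamma$ as $u\to0$.
\end{remark}

\begin{remark}
The number $\gamma$ is the norm of the Cayley transform in \cite{LinChiang}, where
the choice of $\mu$ is posed as a min--max problem. Since
$|\mu-s|/(\mu+s)=\tanh\bigl(\frac12|\log(\mu/s)|\bigr)$, the least value of
$\gamma$ is attained at $\mu=(\lambda_{\min}(A)\lambda_{\max}(A))^{1/4}$. It equals
$(\kappa^{1/4}-1)/(\kappa^{1/4}+1)$, where
$\kappa=\lambda_{\max}(A)/\lambda_{\min}(A)$.
\end{remark}

\section{Examples and other starting points}\label{sec:4}

\subsection{Two exact examples}

The first example shows that \cite[Theorem 3.1]{OLD} is false if it is read as a
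statement about all SPD starting points. It is false even for those in the
interval $\mathcal I=[\,2A(A+I)^{-1},\frac12(A+I)\,]$ used in its proof.

\begin{example}\label{ex:diverge}
Take
\[
A=\begin{pmatrix}4&0\\0&64\end{pmatrix},\qquad \mu=2,\qquad
X_0=\begin{pmatrix}2&1\\1&33/4\end{pmatrix}.
\]
Both $X_0-\diag(8/5,128/65)$ and $\diag(5/2,65/2)-X_0$ have positive trace and
determinant, so $X_0\in\mathcal I$. Here \eqref{iter2} is
$X_{k+1}=2I+\diag(0,60)(X_k+2I)^{-1}$, and induction gives
\[
X_k=\begin{pmatrix}2&0\\(-3/2)^k&8\end{pmatrix},\qquad k\ge1 .
\]
The iterates are nonsymmetric and unbounded.
\end{example}

The statement of \cite[Theorem 3.1]{OLD} leaves the constant unspecified, but its
proof displays the value
\[
\tilde\gamma=\max\left\{\frac{1+\|A^{-1}\|_2}{1+\|A^{-1}\|_2+\mu^{-1}},\;
\frac{1+\|A\|_2}{1+\|A\|_2+\mu\kappa}\right\}.
\]
The second example shows that this value is not valid in general, which is why we
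use \eqref{gamma} instead.

\begin{example}
Take $A=\diag(1/100,1)$, $\mu=1/100$ and $X_0=\frac12(A+I)$, so that
$\tilde\gamma=2/3$. In the notation of Section \ref{sec:3}, $u_{k,2}=0$ for all
$k$. The numbers $u_{k,1}$ tend to zero but never vanish, because $u_{0,1}\neq0$
and $f_{1/10}$ is strictly monotone. Hence
\[
\frac{\delta_T(X_{k+1},X^*)}{\delta_T(X_k,X^*)}\longrightarrow
|f_{1/10}'(0)|=\frac{9}{11}>\frac23,
\]
and the inequality in \eqref{claim} with constant $\tilde\gamma$ fails for large
$k$.
\end{example}

\subsection{Arbitrary positive semi--definite starting points}

The iteration is introduced in \cite{OLD} for any symmetric positive
semi--definite $X_0$. If $X_0$ is singular or does not commute with $A$, the
inequality in \eqref{claim} is undefined, but one can still ask whether
$X_k\to X^*$. For completeness we settle this question, using a two--sided form of
the Cayley transform identity in \cite{LinChiang}.

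\begin{proposition}\label{prop:general}
Let $A$ be SPD, $\mu>0$, and $X_0$ symmetric positive semi--definite. Let
$q_1,\dots,q_n$ be orthonormal vectors with $X^*q_i=s_iq_i$. Then all the iterates
\eqref{iter} exist, and $X_k\to X^*$ if and only if
\[
q_i^\top(X_0+X^*)^{-1}q_j=0\qquad\text{whenever}\quad s_i-s_j\ge2\mu .
\]
In particular, $X_k\to X^*$ if $AX_0=X_0A$, or if $2\mu>\max_i s_i-\min_i s_i$.
\end{proposition}

\begin{proof}
Write $S=X^*$ and $C=(\mu I+S)^{-1}(\mu I-S)$, so that $\|C\|_2=\gamma<1$. Every
square matrix $X$ of order $n$ satisfies
\begin{equation}\label{factor}
(A+\mu X)\pm S(X+\mu I)=(\mu I\pm S)(X\pm S).
\end{equation}
Hence, if $X_0,\dots,X_k$ exist, then
\begin{equation}\label{closed}
X_k\pm S=(\mu I\pm S)^k(X_0\pm S)R_k,
\end{equation}
where $R_0=I$ and $R_k=(X_0+\mu I)^{-1}\cdots(X_{k-1}+\mu I)^{-1}$.

Suppose that $(X_k+\mu I)v=0$. By \eqref{factor}, the vector
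$(\mu I\pm S)(X_k\pm S)v$ is the same for both signs. With $w=R_kv$, equation
\eqref{closed} then gives $(X_0+S)w=C^{k+1}(X_0-S)w$, that is,
\[
\bigl[X_0+(I-C^{k+1})^{-1}(I+C^{k+1})S\bigr]w=0 .
\]
The second summand is diagonal and positive definite in the basis $\{q_i\}$. So
$w=0$, and therefore $v=0$. Thus $X_{k+1}$ exists, and by induction so do all the
iterates.

By \eqref{closed}, $X_k+S$ is invertible, and the matrices
\[
Z_k=(X_k-S)(X_k+S)^{-1}=I-2S(X_k+S)^{-1}
\]
satisfy $Z_k=(\mu I-S)^kZ_0(\mu I+S)^{-k}$. The second expression for $Z_k$ shows
that $X_k\to S$ if and only if $Z_k\to0$. Now
\[
q_i^\top Z_kq_j=\left(\frac{\mu-s_i}{\mu+s_j}\right)^{k}q_i^\top Z_0q_j .
\]
The ratio has modulus at least one exactly when $s_i-s_j\ge2\mu$. For such a pair
we have $i\ne j$, so $q_i^\top Z_0q_j=-2s_i\,q_i^\top(X_0+S)^{-1}q_j$. This proves
the criterion. It holds when $AX_0=X_0A$, because $(X_0+S)^{-1}$ then preserves
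each eigenspace of $S$, and it is vacuous when $2\mu>\max_i s_i-\min_i s_i$.
\end{proof}

\section{Conclusion}\label{sec:5}

For an SPD matrix $A$, the iteration \eqref{iter} stays in the domain of the
Thompson metric exactly when it starts from an SPD matrix that commutes with $A$.
It then splits into $n$ scalar recurrences, each of which is a contraction in
logarithmic coordinates. This proves the convergence theorem of \cite{OLD} for all
such starting points and all $\mu>0$, with the sharp constant \eqref{gamma}. From
other positive semi--definite starting points the method need not converge to
$A^{1/2}$, and Proposition \ref{prop:general} says exactly when it does.

\end{document}
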